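\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ve}{\bm e}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}
\newcommand{\mP}{\bm P}
\newcommand{\ind}{\bm 1}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dHam}{d_{\mathrm{Ham}}}
\newcommand{\DBr}{D_{\mathrm{Br}}}
\newcommand{\LSE}{\mathcal L^{\mathrm{SE}}_{\mathcal T}}
\newcommand{\LDSE}{\mathcal L^{\mathrm{DSE}}_{\mathcal T}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\Rem}{\mathcal R_{\mathcal A}(\mathcal T;M)}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
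\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof that Uniform Discrete Diffusion\\ Adapts to the Effective Support Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yoon and Chakraborty proved that a uniform discrete diffusion model with a ReLU score network, trained on $n$ samples from a distribution on $[K]^d$ of effective support size $s$, has total variation (TV) risk $\mathcal O(\sqrt{s/n})$ and Kullback--Leibler (KL) risk $\mathcal O(\frac sn\log(eK^d/s)\log n)$.
We give a short, self-contained proof of both bounds under the same hypotheses.
The statistical part rests on one binomial identity, applied to the observations and to their prefixes.
The approximation part computes the noised empirical distribution exactly at constant depth, up to a known scale, and then performs one division by a two-line recursion.
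No concentration inequality, packing bound or multiplication network is needed, and all four bounds on the network architecture improve.
We also include brief proofs of the minimax rates, which show that the TV bound is optimal and that the KL bound is optimal up to the factor $\log n$.
\end{abstract}

\section{Introduction}

Discrete diffusion models generate sequences by learning to undo a random corruption of their entries \citep{austin,campbell}.
In the uniform model, each of $d$ coordinates is resampled from an alphabet of size $K$ at unit rate, and a network is fitted to the probability ratios that drive the reversed chain \citep{lou}.
Sampling theory bounds the error of the output in terms of the error of these ratios \citep{dmitriev}.
Statistical theory asks how much data the whole procedure needs, and bounds that ignore the structure of the data scale with the number of states $K^d$ \citep{cho}.

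\citet{yoon} replaced $K^d$ by the \emph{effective support size} of the data distribution $P_0$,
\[
\mathfrak s_n(P_0):=\sum_{\vx\in[K]^d}\min\{nP_0(\vx),1\},
\]
a quantity that also governs classical smoothing estimators \citep{falahatgar,mourtada}.
Their guarantees cover every approximate minimizer of the usual training loss over a ReLU class, combined with a sampler on a fixed time grid.
In related work, \citet{blunda} obtain optimal KL rates for sparse distributions, with no extra $\log n$, for a different estimator.
They regularize the loss so that its nonparametric minimizer is the score of an additively smoothed empirical distribution, and run the reverse process in continuous time.
Our subject is the unregularized neural estimator of \citet{yoon}, where the smoothing has to come from early stopping.

The proof of \citet{yoon} has two technical parts.
The first approximates the empirical score by chaining approximate $d$-fold products, an approximate reciprocal and a further product, using networks imported from \citet{oko}.
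The second controls the KL risk through seven lemmas.
These involve Chernoff bounds, a logarithmic moment of the binomial law, a weighted Caro--Wei inequality, packings of Hamming balls, and a change of measure through the $\chi^2$ divergence.
It is natural to ask:
\begin{quote}
\emph{Can the same guarantees be read off directly from the formula for the forward kernel?}
\end{quote}

\paragraph{Summary of contributions.}
We show that they can.
We keep the plan of \citet{yoon}, which is to compare the output of the sampler with the noised empirical distribution and to bound the latter from below using the nearest observation.
We replace both technical parts.
\begin{itemize}[leftmargin=10pt]
\item \textbf{The score network needs one division.}
The forward kernel depends only on the grid index and on the number of coordinates in which two states agree.
Both are small integers and linear functions of the network input, so the kernel can be looked up exactly (Lemma~\ref{lem:lookup}).
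The only approximate step is the final quotient (Lemma~\ref{lem:division}).
\item \textbf{The KL bound needs one expectation.}
We bound the output probability of each state from below, for every realization of the sample (Lemma~\ref{lem:pointwise}).
Averaging this bound requires only the mean of $1/(Z+1)$ for a binomial $Z$ (Lemma~\ref{lem:binomial}).
Applied to prefixes, the same formula controls the distance to the nearest observation (Lemma~\ref{lem:prefix}).
\end{itemize}
The four theorems below are proved in full from textbook facts such as the inequalities of Jensen and Pinsker.
As in the original paper, the two corollaries for $\tau$-leaping also use the sampler guarantee of \citet{dmitriev}.

\section{Background and Problem Setting}

\paragraph{Notations.}
Throughout, $K,d,n\ge2$ and $[K]:=\{1,\dots,K\}$.
We write $\dHam$ for the Hamming distance on $[K]^d$, and $\vy\sim\vx$ when $\dHam(\vx,\vy)=1$.
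The vector $\ve(\vx)\in\{0,1\}^{dK}$ concatenates the one-hot codes of the coordinates of $\vx$, so that $\langle\ve(\vz),\ve(\vx)\rangle=d-\dHam(\vz,\vx)$.
Let $\rho(u):=\max\{u,0\}$, and let $\clip_I(u)$ be the point of the closed interval $I$ nearest to $u$.
With the usual conventions at zero, put $\DBr(u,v):=u\log(u/v)-u+v\ge0$.
For probability distributions $P$ and $Q$,
\[
\TV(P,Q)=\sum_{\vx}\rho\bigl(P(\vx)-Q(\vx)\bigr),\qquad
\KL(P\Vert Q)=\sum_{\vx}\DBr\bigl(P(\vx),Q(\vx)\bigr).
\]
Constants hidden by $\lesssim$ in a conclusion depend only on those hidden in the hypotheses and on the sampler constant $C_{\mathcal A}$ defined below.

\subsection{Statistical Setup and Effective Support Size}

The observations are $n$ independent draws from $P_0$.
Let $p_{\vx}:=P_0(\vx)$, let $N_{\vx}$ count the observations equal to $\vx$, and let $\widehat P_0(\vx):=N_{\vx}/n$ and $D_n:=|\supp\widehat P_0|$.
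We abbreviate $s:=\mathfrak s_n(P_0)$ and note that $1\le s\le\min\{n,|\supp P_0|\}$.
Minimax risks are taken over all possibly randomized estimators $\widetilde P$ and over the class $\mathcal P_{s_n}:=\{P_0:\mathfrak s_n(P_0)\le s_n\}$.

\subsection{Uniform Discrete Diffusion}

\paragraph{Forward process.}
The transition kernel is $\mP_t(\vz,\vx):=\prod_{i=1}^d\bigl(e^{-t}\ind\{z^i=x^i\}+(1-e^{-t})/K\bigr)$.
We write $\mu_t:=\mu\mP_t$ for a distribution $\mu$, and $\widehat P_t:=\widehat P_0\mP_t$.
For $t>0$,
\begin{equation}\label{eq:kernel}
\mP_t(\vz,\vx)=a_t^{-d}\,b_t^{\langle\ve(\vz),\ve(\vx)\rangle},\qquad
a_t:=\frac{K}{1-e^{-t}},\qquad
b_t:=\frac{1+(K-1)e^{-t}}{1-e^{-t}}.
\end{equation}
Both $a_t$ and $b_t$ decrease in $t$.
Since $t/(1+t)\le1-e^{-t}\le t$, they satisfy
\begin{equation}\label{eq:ab}
\max\{1,\ 1/t,\ e^{-t}a_t\}\le b_t\le a_t\le K(1+1/t).
\end{equation}

\paragraph{Fixed-grid score estimation.}
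Fix a grid $\mathcal T=\{0\le\delta=t_0<t_1<\dots<t_N=T\}$.
A positive function $\sigma_{t_k}(\vy,\vx)$ is compared with the score $\mu_{t_k}(\vy)/\mu_{t_k}(\vx)$ through the score-entropy loss and its denoising form:
\begin{align*}
\LSE(\sigma;\mu)&:=\sum_{k=1}^N\frac{t_k-t_{k-1}}K\sum_{\vx}\mu_{t_k}(\vx)\sum_{\vy\sim\vx}
\DBr\Bigl(\frac{\mu_{t_k}(\vy)}{\mu_{t_k}(\vx)},\sigma_{t_k}(\vy,\vx)\Bigr),\\
\LDSE(\sigma;\mu)&:=\sum_{k=1}^N\frac{t_k-t_{k-1}}K\sum_{\vz,\vx}\mu(\vz)\mP_{t_k}(\vz,\vx)\sum_{\vy\sim\vx}
\Bigl(\sigma_{t_k}(\vy,\vx)-\frac{\mP_{t_k}(\vz,\vy)}{\mP_{t_k}(\vz,\vx)}\log\sigma_{t_k}(\vy,\vx)\Bigr).
\end{align*}
The two losses differ by a quantity that does not depend on $\sigma$ \citep{lou}.
Indeed, after summing over $\vz$, the part of the $(k,\vx,\vy)$ term that involves $\sigma$ is $\mu_{t_k}(\vx)\sigma-\mu_{t_k}(\vy)\log\sigma$ in both.

\paragraph{Neural-network score class.}
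Set $M:=b_{t_1}$.
The class $\mathcal F(L,W,S,B;M)$ consists of the functions
\[
\sigma_{t_k}(\vy,\vx)=\clip_{[1/M,M]}\bigl(G(k/N,\ve(\vy),\ve(\vx))\bigr),
\]
where $G$ is a ReLU network whose depth, width, number of nonzero parameters and largest absolute parameter are at most $L$, $W$, $S$ and $B$.
An \emph{$\eopt$-optimizer} is any $\widehat\sigma$ in this class whose training loss $\LDSE(\widehat\sigma;\widehat P_0)$ is within $\eopt$ of the infimum over the class.

\paragraph{Reverse sampler.}
A sampler $\mathcal A$ starts from a uniform state, uses a score $\sigma$ at the grid times, and returns a state with law $Q_\delta^{\mathcal A,\sigma}$.
We write $Q_\delta^{\mathcal A}$ when $\sigma=\widehat\sigma$.
The following is the sampler hypothesis of \citet{yoon}, which we need only for the grid in use.

\begin{assumption}[Sampler guarantee]\label{ass:sampler}
There are a constant $C_{\mathcal A}$ and a deterministic remainder $\Rem\ge0$ such that, for every distribution $\mu$ on $[K]^d$ and every $\sigma$ with values in $[1/M,M]$,
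\[
\KL\bigl(\mu_\delta\Vert Q_\delta^{\mathcal A,\sigma}\bigr)\le C_{\mathcal A}\bigl\{\LSE(\sigma;\mu)+\Rem\bigr\}.
\]
\end{assumption}

By \citet[Theorem~1]{dmitriev}, in the form recorded by \citet{yoon}, $\tau$-leaping on a grid with largest step $\Delta\le1$ satisfies this assumption with a universal constant and
\begin{equation}\label{eq:tau}
\Rem=e^{-T}d\log K+\Delta d\log(K/\Delta).
\end{equation}
The \emph{grid with step $\Delta$} will mean $t_k=\min\{\delta+k\Delta,T\}$, with $N=\lceil(T-\delta)/\Delta\rceil$.

\section{Statistical Guarantees}

Both guarantees use the same architecture, tuned to an accuracy $\epsilon\in(0,1]$.
With $\Lambda:=\log(dMT/\epsilon)$, its size is
\begin{equation}\label{eq:size}
L\lesssim\Lambda,\qquad
W\lesssim dK+N+dD_n+\Lambda,\qquad
S\lesssim dN+dD_n+\Lambda^2,\qquad
B\lesssim N+a_{t_1}^d.
\end{equation}
The conclusions remain true if any of $L,W,S,B$ is increased.

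\subsection{Guarantee in Total Variation}

The results of this subsection are proved in Appendix~\ref{app:tv}.

\begin{theorem}[TV upper bound]\label{thm:tv}
Let $\epsilon:=s/n$.
Suppose that Assumption~\ref{ass:sampler} holds, $T\ge1$, $\Rem+\eopt\lesssim\epsilon$ and $d\delta\lesssim\sqrt{s/n}$.
Then there is a class $\mathcal F(L,W,S,B;M)$ of size \eqref{eq:size} over which every $\eopt$-optimizer satisfies
\[
\E\,\TV\bigl(P_0,Q_\delta^{\mathcal A}\bigr)\lesssim\sqrt{s/n}.
\]
\end{theorem}

\begin{corollary}[TV bound for $\tau$-leaping]\label{cor:tv}
Let $\lambda:=\log(Kdn/s)$, $\delta:=0$ and $T:=\log(edn\log(K)/s)$.
On the grid with step $\Delta:=s/(dn\lambda)$, $\tau$-leaping meets the sampler conditions of Theorem~\ref{thm:tv}, and one can take
\[
L\lesssim\lambda,\quad
W\lesssim dK+\frac{dn\lambda^2}s+dD_n,\quad
S\lesssim\frac{d^2n\lambda^2}s+dD_n,\quad
B\lesssim\Bigl(\frac{Kdn\lambda}s\Bigr)^d.
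\]
\end{corollary}

\paragraph{Interpretation of the network parameters.}
Theorem~3 of \citet{yoon} has the hypotheses and the risk bound of Theorem~\ref{thm:tv}.
With $\Gamma:=d\log a_{t_1}+\log(nT/s)$, its architecture bounds read
\begin{equation}\label{eq:oldsize}
\begin{aligned}
L&\lesssim\Gamma^2,& W&\lesssim dKN+dD_n+\Gamma^3,\\
S&\lesssim dK^2N+dD_n\Gamma+\Gamma^4,\qquad& B&\lesssim N+a_{t_1}^{2d}+dMT/\epsilon.
\end{aligned}
\end{equation}
Since $a_{t_1}\ge\max\{2,M\}$, we have $\Gamma\ge1$ and $\Lambda\lesssim\Gamma$.
Thus \eqref{eq:size} implies \eqref{eq:oldsize}, and Theorem~\ref{thm:tv} contains the original statement.
For $\tau$-leaping, the depth falls from $d^2\lambda^2$ to $\lambda$.

\paragraph{Minimax lower bound.}
No estimator has a better rate over $\mathcal P_{s_n}$.

\begin{theorem}[Minimax TV rate; \citealp{yoon}, Theorem~5]\label{thm:tvlower}
If $2\le s_n\le\min\{n,K^d\}$, then
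\[
\inf_{\widetilde P}\sup_{P_0\in\mathcal P_{s_n}}\E\,\TV(P_0,\widetilde P)\asymp\sqrt{s_n/n}.
\]
\end{theorem}

\paragraph{Comparison with existing constructions.}
A ReLU quotient is usually obtained by approximating a reciprocal and feeding it to an approximate product \citep{telgarsky17,oko}, the product being built from the squaring network of \citet{yarotsky}.
Lemma~\ref{lem:division} needs neither.
It uses the tent map of \citet{telgarsky15}, in a pattern of folding and unfolding that \citet{huybrechs} developed for squares, exponentials and products.
What makes this pattern work for a quotient is that $u/v$ can be folded without being known, and unfolded by clipping the numerator.
For Theorem~\ref{thm:tvlower} we use the standard argument of Assouad \citep[Chapter~2]{tsybakov} on the same type of hypercube as \citet{yoon}, and claim no novelty.

\subsection{Guarantee in KL Divergence}

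The results of this subsection are proved in Appendix~\ref{app:kl}.

\begin{theorem}[KL upper bound]\label{thm:kl}
Let $\delta:=1/n$ and $\epsilon:=a_{1/n}^{-d}=\bigl((1-e^{-1/n})/K\bigr)^d$.
Suppose that Assumption~\ref{ass:sampler} holds, $T\ge1$ and $\Rem+\eopt\lesssim\epsilon$.
Then there is a class $\mathcal F(L,W,S,B;M)$ of size \eqref{eq:size} over which every $\eopt$-optimizer satisfies
\[
\E\,\KL\bigl(P_0\Vert Q_\delta^{\mathcal A}\bigr)\lesssim\frac sn\log\Bigl(\frac{eK^d}s\Bigr)\log n.
\]
\end{theorem}

\begin{corollary}[KL bound for $\tau$-leaping]\label{cor:kl}
Let $a:=a_{1/n}$, $\delta:=1/n$ and $T:=\log(eda^d\log K)$.
On the grid with step $\Delta:=(d^2a^d\log(Kn))^{-1}$, $\tau$-leaping meets the sampler conditions of Theorem~\ref{thm:kl}, and one can take
\[
L\lesssim d\log(Kn),\qquad W,B\lesssim d^3a^d\log^2(Kn),\qquad S\lesssim d^4a^d\log^2(Kn).
\]
\end{corollary}

\paragraph{Interpretation of the network parameters.}
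Theorem~6 of \citet{yoon} has the same hypotheses and risk bound as Theorem~\ref{thm:kl}, with the architecture \eqref{eq:oldsize} for $\Gamma:=d\log(Kn)+\log T$.
Here $M\le a_{1/n}\le2Kn$, so again $\Lambda\lesssim\Gamma$ and the original statement follows.

\paragraph{Minimax lower bound.}
The rate in Theorem~\ref{thm:kl} is within a factor $\log n$ of the best possible.

\begin{theorem}[Minimax KL rate; \citealp{yoon}, Theorem~8]\label{thm:kllower}
If $2\le s_n\le\min\{n,K^d\}$, then
\[
\inf_{\widetilde P}\sup_{P_0\in\mathcal P_{s_n}}\E\,\KL(P_0\Vert\widetilde P)\asymp\frac{s_n}n\log\Bigl(\frac{eK^d}{s_n}\Bigr).
\]
\end{theorem}

\paragraph{Comparison with existing arguments.}
The identity in Lemma~\ref{lem:binomial} is the classical tool for the add-one estimator of Laplace; see \citet{mourtada} for the history of that estimator and for its sparse variants.
Bounding a nearest-neighbor distance by the mass of the empty cells of a partition is also standard \citep[Chapter~19]{shalev}.
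Our observation is that, with prefixes as cells, these two devices supply all the probability that Theorem~\ref{thm:kl} needs.
The change of measure in the original proof becomes unnecessary because the sampler loses at most $\mathcal O(1/(N_{\vx}+1))$ in log-probability at $\vx$, and the same identity averages this loss.
The lower bound in Theorem~\ref{thm:kllower} uses one heavy atom and randomly placed light atoms, as do \citet{mourtada} and \citet{yoon}.
We place the light atoms in separate blocks, so that each can be treated on its own.

\section{Conclusion}

The guarantees of \citet{yoon} follow from two features of the kernel \eqref{eq:kernel}.
It takes only $d+1$ values at each time, which makes the empirical score easy to represent.
At time $1/n$ it loses at most a factor $2Kn$ per mismatched coordinate, which reduces the KL risk to the missing mass of prefixes.
The resulting networks are smaller, but the KL theorem still requires the exponentially small optimization and sampling errors of the original statement.
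It would be interesting to know how far this requirement can be relaxed.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\section*{Appendices}

\paragraph{Notation.}
Let $R_{\vx}$ be the Hamming distance from $\vx$ to the nearest observation.
Sums weighted by $p_{\vx}$ run over $\supp P_0$.

\section{Preliminary Results}

\subsection{Auxiliary Results for KL Bounds}

\begin{lemma}[Binomial identity]\label{lem:binomial}
If $Z\sim\operatorname{Bin}(n,p)$, then
\begin{equation}\label{eq:binomial}
\E\frac{p}{Z+1}=\frac{1-(1-p)^{n+1}}{n+1}\le\min\Bigl\{p,\frac1n\Bigr\}.
\end{equation}
Consequently, for every estimator $\widetilde P$,
\begin{equation}\label{eq:average}
\E\sum_{\vx}\frac{p_{\vx}}{N_{\vx}+1}\le\frac sn
\qquad\text{and}\qquad
\E\,\KL(P_0\Vert\widetilde P)\le\E\sum_{\vx}p_{\vx}\log\frac{N_{\vx}+1}{n\widetilde P(\vx)}.
\end{equation}
\end{lemma}

\begin{proof}
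Integrating $p\,\E u^Z=p(1-p+pu)^n$ over $u\in[0,1]$ gives \eqref{eq:binomial}.
Summing over states gives the first part of \eqref{eq:average}.
The second part holds because $\E\log\frac{np_{\vx}}{N_{\vx}+1}\le\log\E\frac{np_{\vx}}{N_{\vx}+1}\le0$.
\end{proof}

\begin{lemma}[Distance to the sample]\label{lem:prefix}
We have $\displaystyle\E\sum_{\vx}p_{\vx}R_{\vx}\le\frac sn\Bigl(3+\log_K\frac{K^d}s\Bigr)$.
\end{lemma}

\begin{proof}
For $\ell\in[d]$, let $U_\ell$ be the set of states whose prefix of length $\ell$ is not a prefix of any observation.
If the longest prefix that $\vx$ shares with an observation has length $j$, then
\[
R_{\vx}\le d-j=\sum_{\ell=1}^d\ind\{\vx\in U_\ell\}.
\]
Since $\ind\{Z=0\}\le1/(Z+1)$, applying \eqref{eq:binomial} to the count of each of the $K^\ell$ prefixes gives $\E P_0(U_\ell)\le K^\ell/n$.
States in $U_\ell$ are unobserved, so \eqref{eq:average} also gives $\E P_0(U_\ell)\le s/n$.
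Hence
\[
\E\sum_{\vx}p_{\vx}R_{\vx}\le\frac1n\sum_{\ell=1}^d\min\{K^\ell,s\}.
\]
The terms with $K^\ell\le s$ add up to at most $2s$, and there are at most $1+d-\log_Ks$ other terms.
\end{proof}

\begin{lemma}[Pointwise bound]\label{lem:pointwise}
Fix the sample, and let $Q$ be a distribution with $\KL(\widehat P_{1/n}\Vert Q)\le\eta\,a_{1/n}^{-d}$, where $\eta\ge1$.
Then, for every $\vx$,
\[
\log\frac{N_{\vx}+1}{nQ(\vx)}\le\frac{8\eta}{N_{\vx}+1}+\frac dn+R_{\vx}\log(2Kn).
\]
\end{lemma}

\begin{proof}
Write $a:=a_{1/n}$, $b:=b_{1/n}$, $\nu:=\widehat P_{1/n}(\vx)$ and $m:=\max\{N_{\vx},1\}$.
By \eqref{eq:ab}, $n\le b\le2Kn$ and $b/a\ge e^{-1/n}$.
At least $m$ observations lie at distance $R_{\vx}$ from $\vx$, so \eqref{eq:kernel} gives $\nu\ge\frac mn\,a^{-d}b^{d-R_{\vx}}$.
Therefore
\begin{equation}\label{eq:nu}
\log\frac{N_{\vx}+1}{n\nu}\le\frac1m+\frac dn+R_{\vx}\log(2Kn).
\end{equation}
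We also have $a^d\nu\ge m^2$.
For $N_{\vx}=0$ this is immediate from \eqref{eq:kernel}, and otherwise $a^d\nu\ge mb^d/n\ge mn\ge m^2$ because $d\ge2$.
Thus $g:=\log(\nu/Q(\vx))$ satisfies
\[
g-1+e^{-g}=\frac{\DBr(\nu,Q(\vx))}{\nu}\le\frac{\KL(\widehat P_{1/n}\Vert Q)}\nu\le\frac\eta{m^2}.
\]
The left side is at least $g^2/2-g^3/6\ge g^2/3$ for $0\le g\le1$, and at least $g/3$ for $g\ge1$ by convexity.
In all cases $g\le3\eta/m$.
Add this to \eqref{eq:nu} and use $N_{\vx}+1\le2m$.
\end{proof}

\subsection{ReLU Network Constructions}

A real number $w$ can be carried through a layer as $\rho(w)-\rho(-w)$, at the cost of two units and $\mathcal O(1)$ parameters.
We join subnetworks in this way, so their weights are never multiplied together.
We also use $|u|=\rho(u)+\rho(-u)$ and, for $c\ge0$, $\clip_{[-c,c]}(u)=\rho(u+c)-\rho(u-c)-c$.

\begin{lemma}[Division]\label{lem:division}
For each integer $m\ge1$ there is a ReLU network $f_m$ of depth and width $\mathcal O(m)$, with $\mathcal O(m^2)$ nonzero parameters of magnitude $\mathcal O(1)$, such that $|f_m(u,v)-u/v|\le2^{-m}$ whenever $v\ge1$ and $|u|\le v$.
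\end{lemma}

\begin{proof}
Starting from $u_0:=u$ and $w_m:=0$, compute
\begin{align*}
u_{j+1}&:=2|u_j|-v,&&j=0,\dots,m-1,\\
w_j&:=\clip_{[-c_j,c_j]}(u_j)\quad\text{with }c_j:=(1+w_{j+1})/2,&&j=m-1,\dots,0,
\end{align*}
and output $w_0$.
Inductively $|w_j|\le1$ and $0\le c_j\le1$.
There are $2m$ steps of constant size, during which $\mathcal O(m)$ numbers are carried along.
This gives the size bounds.

The ratios $q_j:=u_j/v$ satisfy $q_{j+1}=2|q_j|-1$, so they stay in $[-1,1]$.
Since $v\ge1$,
\[
q_j=\sgn(u_j)\min\{|u_j|,|q_j|\},\qquad\text{while}\qquad w_j=\sgn(u_j)\min\{|u_j|,c_j\}.
\]
Hence $|w_j-q_j|\le\bigl|c_j-|q_j|\bigr|=\frac12|w_{j+1}-q_{j+1}|$, and the claim follows from $|w_m-q_m|\le1$.
\end{proof}

\begin{lemma}[Exact marginals]\label{lem:lookup}
There is a ReLU network that maps $(k/N,\ve(\vx))$ to $F_k(\vx):=a_{t_k}^d\widehat P_{t_k}(\vx)$ for all $k\in[N]$ and $\vx\in[K]^d$.
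It has depth $\mathcal O(1)$, width $\mathcal O(dK+N+dD_n)$, and $\mathcal O(dN+dD_n)$ nonzero parameters of magnitude $\mathcal O(N+a_{t_1}^d)$.
\end{lemma}

\begin{proof}
Let $H:=a_{t_1}^d$, so that $H\ge2^d\ge d$.
For $0\le j\le d$, put $g_j(k):=b_{t_k}^j\in[1,H]$ for $k\in[N]$, and $g_j(k):=0$ for $k\le0$.
Summing second differences gives
\[
g_j(k)=\sum_{l=1}^N\bigl(g_j(l)-2g_j(l-1)+g_j(l-2)\bigr)\,\rho(k-l+1),\qquad k\in[N].
\]
Thus all the $g_j(k)$ are computed from $k/N$ with $N$ shared units and $\mathcal O(dN)$ parameters of magnitude $\mathcal O(N+H)$.
By \eqref{eq:kernel},
\[
F_k(\vx)=\sum_{\vz\in\supp\widehat P_0}\widehat P_0(\vz)\sum_{j=0}^d
\rho\Bigl(g_j(k)-H\bigl|\langle\ve(\vz),\ve(\vx)\rangle-j\bigr|\Bigr),
\]
because only the term $j=\langle\ve(\vz),\ve(\vx)\rangle$ of the inner sum is nonzero.
Each of the $D_n$ inner products is computed once, by a unit with $d$ weights.
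Each pair $(\vz,j)$ then takes $\mathcal O(1)$ units and $\mathcal O(1)$ parameters of magnitude at most $H$.
The term $dK$ in the width accounts for the input layer.
\end{proof}

\begin{proposition}[The sampler tracks the noised sample]\label{prop:track}
Let $\epsilon\in(0,1]$.
Suppose that Assumption~\ref{ass:sampler} holds, $T\ge1$ and $\Rem+\eopt\lesssim\epsilon$.
For every realization of the sample, every $\eopt$-optimizer over a suitable class of size \eqref{eq:size}, or over any larger class, satisfies $\KL(\widehat P_\delta\Vert Q_\delta^{\mathcal A})\lesssim\epsilon$.
\end{proposition}

\begin{proof}
Take $m:=\lceil3\Lambda\rceil$, which is $\mathcal O(\Lambda)$ because $\Lambda\ge\log2$.
By Lemmas~\ref{lem:division} and~\ref{lem:lookup}, the network
\[
G(k/N,\ve(\vy),\ve(\vx)):=M\,f_m\bigl(F_k(\vy)/M,\ F_k(\vx)\bigr)
\]
has size \eqref{eq:size}.
By \eqref{eq:kernel}, $F_k(\vx)\ge1$.
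Passing from $\vx$ to $\vy\sim\vx$ changes the exponent of $b_{t_k}\in[1,M]$ by at most one, so the empirical score $F_k(\vy)/F_k(\vx)$ lies in $[1/M,M]$.
By Lemma~\ref{lem:division}, $G$ is within $M2^{-m}$ of this score, and hence so is $\sigma:=\clip_{[1/M,M]}(G)$.
The inequality $\log w\le w-1$ gives $\DBr(u,v)\le(u-v)^2/v$, and each state has fewer than $dK$ neighbors.
Therefore
\[
\LSE(\sigma;\widehat P_0)\le dTM^34^{-m}\le dTM^3e^{-3\Lambda}\le\epsilon.
\]
The two losses differ by a constant, so $\LSE(\widehat\sigma;\widehat P_0)\le\epsilon+\eopt$.
Now apply Assumption~\ref{ass:sampler} with $\mu=\widehat P_0$.
\end{proof}

\section{Proofs for TV Results}\label{app:tv}

\subsection{Upper Bound: Proofs of Theorem~\ref{thm:tv} and Corollary~\ref{cor:tv}}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The variable $\rho(p_{\vx}-N_{\vx}/n)$ is at most $p_{\vx}$ and has second moment at most $p_{\vx}/n$.
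By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tvemp}
\E\,\TV(P_0,\widehat P_0)\le\sum_{\vx}\sqrt{p_{\vx}}\,\sqrt{\min\{p_{\vx},1/n\}}\le\sqrt{s/n}.
\end{equation}
Next, $\widehat P_\delta\ge e^{-d\delta}\widehat P_0$ pointwise, so $\TV(\widehat P_0,\widehat P_\delta)\le d\delta\lesssim\sqrt{s/n}$.
Finally, Proposition~\ref{prop:track} and Pinsker's inequality give $\TV(\widehat P_\delta,Q_\delta^{\mathcal A})\lesssim\sqrt{s/n}$.
Add the three bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Here $1\le T\le\lambda$, $d\Delta\le1$ and $K/\Delta=\lambda e^\lambda$.
The remainder \eqref{eq:tau} is therefore at most $3s/n$, and $N\lesssim dn\lambda^2/s$.
By \eqref{eq:ab}, $M\le a_{t_1}\le(1+\Delta)K/\Delta$, so $\Lambda\lesssim\lambda$ and $a_{t_1}^d\le e(K/\Delta)^d$.
Substitute these bounds in \eqref{eq:size}.
\end{proof}

\subsection{Minimax Lower Bound: Proof of Theorem~\ref{thm:tvlower}}

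\begin{proof}
The upper bound is \eqref{eq:tvemp}.
For the lower bound, let $m:=\lfloor s_n/2\rfloor\ge s_n/4$ and $\gamma:=\frac12\sqrt{m/n}$, and fix distinct states $\vx_1,\vy_1,\dots,\vx_m,\vy_m$.
For $\theta\in\{\pm1\}^m$, let $P_\theta\in\mathcal P_{s_n}$ give mass $(1+\gamma\theta_i)/(2m)$ to $\vx_i$ and $(1-\gamma\theta_i)/(2m)$ to $\vy_i$.
If $\theta$ and $\theta'$ differ only at $i$, then
\[
\sum\sqrt{P_\theta P_{\theta'}}=1-\frac{1-\sqrt{1-\gamma^2}}m\ge1-\frac1{4n}.
\]
The Cauchy--Schwarz inequality then gives $\sum\min\{P_\theta^{\otimes n},P_{\theta'}^{\otimes n}\}\ge\frac12(1-\frac1{4n})^{2n}\ge\frac14$.
As $|P_\theta(\vx_i)-P_{\theta'}(\vx_i)|=\gamma/m$, every estimator satisfies
\[
\E_\theta|\widetilde P(\vx_i)-P_\theta(\vx_i)|+\E_{\theta'}|\widetilde P(\vx_i)-P_{\theta'}(\vx_i)|\ge\frac\gamma{4m}.
\]
Averaging over $\theta$ and summing over $i$ shows that the mean TV risk is at least $\gamma/16\ge\frac1{64}\sqrt{s_n/n}$.
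\end{proof}

\section{Proofs for KL Results}\label{app:kl}

\subsection{Upper Bound: Proofs of Theorem~\ref{thm:kl} and Corollary~\ref{cor:kl}}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
By Proposition~\ref{prop:track}, Lemma~\ref{lem:pointwise} applies to $Q=Q_\delta^{\mathcal A}$ with a constant $\eta$ that does not depend on the sample.
Insert its conclusion in \eqref{eq:average} and use Lemma~\ref{lem:prefix}:
\[
\E\,\KL\bigl(P_0\Vert Q_\delta^{\mathcal A}\bigr)
\le\frac{8\eta s}n+\frac dn+\frac sn\Bigl(3+\frac{\log(K^d/s)}{\log K}\Bigr)\log(2Kn).
\]
Since $1\le s\le n$, we have $d\log K\le\log(K^d/s)+\log n$.
Hence $d$ and $\log(2Kn)$ are both $\mathcal O(\log(eK^d/s)\log n)$.
Together with $\log(2Kn)/\log K\lesssim\log n$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
We have $M\le a_{t_1}\le a$ and $Kn\le a\le2Kn$.
Thus $T\ge1$, and each of $T$, $\log(K/\Delta)$ and $\Lambda$ is $\mathcal O(d\log(Kn))$.
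It follows that the remainder \eqref{eq:tau} is $\mathcal O(a^{-d})$ and that $N\lesssim d^3a^d\log^2(Kn)$.
Substitute in \eqref{eq:size}, using $K,D_n\le a$.
\end{proof}

\subsection{Minimax Lower Bound: Proof of Theorem~\ref{thm:kllower}}

\begin{proof}
For the upper bound, take $\widetilde P(\vx):=(N_{\vx}+s_n/K^d)/(n+s_n)$.
Treating $N_{\vx}=0$ and $N_{\vx}\ge1$ separately gives
\[
\log\frac{N_{\vx}+1}{n\widetilde P(\vx)}\le\frac{s_n}n+\frac{2+\log(K^d/s_n)}{N_{\vx}+1}.
\]
By \eqref{eq:average}, the risk on $\mathcal P_{s_n}$ is at most $\frac{s_n}n\bigl(3+\log(K^d/s_n)\bigr)$.

For the lower bound, let $m:=\lceil s_n/4\rceil\le s_n/2$, and let $r$ be the largest integer with $mr<K^d$.
Then $r\ge2$, because $m<K^d/4+1\le K^d/2$, and $r\ge K^d/m-1\ge K^d/s_n$.
Hence $r^3\ge eK^d/s_n$.
Choose disjoint blocks $I_1,\dots,I_m$ of $r$ states each, and a state $\vx_\star$ outside them.
Draw $\theta_i$ uniformly from $I_i$, independently for each $i$.
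Let $P_\theta$ give mass $1/n$ to each $\theta_i$ and the remaining mass to $\vx_\star$.
It has $m+1\le s_n$ atoms, so it belongs to $\mathcal P_{s_n}$.

Write $\KL(P_\theta\Vert\widetilde P)$ as a sum of the nonnegative terms $\DBr(P_\theta(\vx),\widetilde P(\vx))$.
With $w:=n\widetilde P(I_i)$, the block $I_i$ contributes
\[
\frac1n\Bigl(\log\frac1{n\widetilde P(\theta_i)}-1+w\Bigr).
\]
With probability $(1-1/n)^n\ge1/4$, no observation falls in $I_i$.
The likelihood of such a sample does not involve $\theta_i$, so $\theta_i$ remains uniform on $I_i$ given the sample and $\widetilde P$.
The conditional mean of the contribution is then infinite if $w=0$.
Otherwise, by Jensen's inequality, it is at least $\frac1n\bigl(\log(r/w)-1+w\bigr)\ge\frac1n\log r$.
Summing over the blocks, the mean risk of any estimator is at least
\[
\frac{m\log r}{4n}\ge\frac{s_n\log(eK^d/s_n)}{48n}.\qedhere
\]
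\end{proof}

\end{document}
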